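# Product-Stability under Cyclic Learning Rates: The Order of the Steps Decides the Final Sharpness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent on $l(xy)$ converges just below the Edge of Stability when the minimum of $l$ is product-stable, a condition in which the learning rate plays no part. We ask whether stability remains a property of the loss alone when the learning rate cycles through a fixed list of values. It does not. At a period-doubling edge, the criterion $3(l''')^2-l''l''''>0$ becomes $3(l''')^2-(1-\Delta)l''l''''>0$, where $\Delta\ge0$ depends on the steps and on their order. We compute the final sharpness and characterize the losses that pass this test under every schedule. Product-stability still suffices when the steps differ by a factor of at most 2, and this factor is optimal. Finally, for a class of subquadratic losses, we give two orderings of the same $k$ steps, with identical linear stability, whose final sharpness from the same initialization differs by a factor of order $k$.

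## 1 Introduction

A minimum of sharpness $\lambda$ attracts gradient descent (GD) with learning rate $\eta$ when $\eta\lambda<2$ and repels it when $\eta\lambda>2$. Cohen et al. (2021) observed that neural networks train at this boundary, the *Edge of Stability (EoS)*. For objectives $l(xy)$, Gan (2026a) traced convergence in this regime to a single number, the *product-stability*
$$\alpha_l=3l_3^2-l_2l_4,\qquad l_j=l^{(j)}(z_*),$$
at a minimum $z_*$ of $l$. If $\alpha_l>0$, then GD started somewhat beyond the edge ends with sharpness $2/\eta-3l_2^4\eta/\alpha_l+O(\eta^{5/3})$.

The learning rate does not appear in $\alpha_l$. Is stability on the edge therefore a property of the loss alone? We test this by letting the learning rate cycle through $\eta h_1,\dots,\eta h_k$. Linear stability sees only the product $\prod_i(1-\eta h_i\lambda)$, which does not change when the steps are shuffled. If this product and $\alpha_l$ determined the outcome, their order would be irrelevant. We show that the order can decide both whether the edge is stable and where training ends. Our contributions are:

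- We extend product-stability to every periodic schedule and use it to compute the final sharpness. For a constant schedule we recover the formula above, with error improved to $O(\eta^2)$. At a second kind of edge, which constant schedules lack, the final sharpness can equal the threshold exactly.
- We show that a loss is stable at every period-doubling edge of every schedule if and only if $\alpha_l>0$ and $l_4\ge0$. Some schedule destabilizes any loss with $l_4<0$, while alternating $\eta$ and $6\eta$ stabilizes every loss with $\alpha_l<0$.
- We show that $\alpha_l>0$ suffices at these edges whenever $h_{\max}\le2h_{\min}$, and that the constant 2 cannot be raised.
- We prove a global separation. One ordering of a list of $k$ steps ends at sharpness about $2/\eta$, and another ends at sharpness $\Theta(1/(k\eta))$.

## 2 Related Work

**Edge of Stability.** Damian et al. (2023) described the self-stabilization of sharpness. Chen and Bruna (2023) introduced $\alpha_l$ to study two-cycles. Ahn et al. (2023), Song and Yun (2023), Zhu et al. (2023) and Wang et al. (2023) computed the final sharpness for particular families $l(xy)$, and Gan (2026a) unified these cases. Mulayoff and Stich (2026), Litman (2026), Gan (2026b) and MacDonald and Vidal (2026) treat period doubling in higher dimensions. The bifurcations in these works are those of a fixed learning rate. Our local proof borrows from Gan (2026a) the idea of measuring the distance to the bifurcation diagram, but it does not rely on that paper's theorems.

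**Cyclic Learning Rates.** Cyclic schedules are used in practice (Smith, 2017), and occasional long steps accelerate GD (Young, 1953; Oymak, 2021; Grimmer, 2024; Altschuler and Parrilo, 2025). The order of the steps is known to affect the growth of perturbations (Agarwal et al., 2021) and worst-case rates on convex functions (Altschuler and Parrilo, 2025). To our knowledge, its effect on the sharpness of the selected minimum has not been determined.

**Periodic Maps.** The Schwarzian derivative is a classical test for period doubling (Singer, 1978), also for periodic compositions of maps (Elaydi et al., 2013). Cima et al. (2018) showed that composing maps can reverse the stability of a common nonhyperbolic fixed point. We use the standard chain rule for the Schwarzian. The identity that reduces the resulting sum to one nonnegative number is specific to GD.

## 3 Preliminaries

Let $l$ be smooth, with $l'(z_*)=0$ and $l_2>0$. A *schedule* is a list $h=(h_1,\dots,h_k)$ of positive numbers, repeated periodically. GD on $\mathcal L(x,y)=l(xy)$ is
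$$x_t=x_{t-1}-\eta h_t\,l'(z_{t-1})\,y_{t-1},\qquad y_t=y_{t-1}-\eta h_t\,l'(z_{t-1})\,x_{t-1},$$
where $z=xy$. Write $s=x^2+y^2$. A minimum with $z=z_*$ has sharpness $l_2s$. Set
$$u=z-z_*,\quad G(u)=\frac{l'(z_*+u)}{l_2},\quad \varepsilon=(\eta l_2)^2,\quad m=\eta l_2\sqrt{(x^2-y^2)^2+4z_*^2}.$$
Here $m/\eta$ is the sharpness of the minimum with the same value of $x^2-y^2$, the gradient flow solution sharpness of Kreisler et al. (2023).

**Lemma 3.1.** *A step with learning rate $\eta h_t$ gives*
$$u^+=u-h_t\sqrt{m^2+4\varepsilon(z^2-z_*^2)}\;G(u)+\varepsilon h_t^2G(u)^2z,\tag{1}$$
$$(m^+)^2-4\varepsilon z_*^2=(m^2-4\varepsilon z_*^2)\,\big(1-\varepsilon h_t^2G(u)^2\big)^2.\tag{2}$$
*If $u_t\to0$ and $m_t\to m_\infty$, then GD converges, with final sharpness $\lambda=m_\infty/\eta$.*

*Proof.* The step multiplies $x\pm y$ by $1\mp\eta h_tl'(z)$, and $s^2=(x^2-y^2)^2+4z^2$. This gives (1) and (2). Under the last hypothesis, $(x\pm y)^2=s\pm2z$ converge and the multipliers are eventually positive. ∎

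Setting $\varepsilon=0$ freezes $m$ at a value $\mu$. One period then acts by
$$F_\mu=f_{h_k\mu}\circ\dots\circ f_{h_1\mu},\qquad f_a(u)=u-aG(u),$$
with multiplier $P(\mu)=F_\mu'(0)=\prod_i(1-h_i\mu)$.

An *edge* is a number $\mu_*>0$ with $|P(\mu_*)|=1$ and $P'(\mu_*)/P(\mu_*)>0$. Minima just below an edge are linearly stable, and those just above it are not. The edge is a *flip edge* if $P(\mu_*)=-1$ and *transcritical* if $P(\mu_*)=1$. It is the *first edge* if $|P|<1$ on $(0,\mu_*)$. None of these notions depends on the order of the steps.

## 4 Convergence on the Edge of Stability

Fix an edge $\mu_*$. Put $P_0=1$ and
$$a_i=h_i\mu_*,\qquad P_i=\prod_{j\le i}(1-a_j),\qquad b_i=\frac{a_i}{a_i-1},\qquad \omega_i=b_i^2P_{i-1}^2,\qquad B=\sum_i\omega_i.$$
No $a_i$ equals 1, since $P(\mu_*)\ne0$. Write $\langle\phi(a)\rangle=B^{-1}\sum_i\omega_i\phi(a_i)$.

**Definition 4.1.** The *dispersion* of the schedule at $\mu_*$ is $\Delta=\langle(a-2)^2\rangle$. The *product-stability of $l$ under $h$* is
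$$\alpha_{l,h}=3l_3^2-(1-\Delta)\,l_2l_4.$$

**Intuition.** The dispersion is the mean squared distance of $\eta h_i\lambda$ from the classical threshold 2. It vanishes only for constant schedules. The weights contain $P_{i-1}^2$, the squared amplitude of the oscillation when step $i$ is taken, and this is how the order enters.

Suppose that the curvature decreases away from the minimum. A step with $a_i>1$ then overshoots less, which helps. A step with $a_i<1$ contracts less, which hurts. The net effect depends on which steps are taken while the amplitude is large.

### 4.1 Iterates over One Period

Let $SF=F'''/F'-\frac32(F''/F')^2$ denote the Schwarzian derivative.

**Lemma 4.2.** *At an edge, $A:=\sum_ib_iP_{i-1}^2$ equals $\frac B2(1-\Delta)$. Moreover, $F=F_{\mu_*}$ satisfies*
$$\frac{F''(0)}{F'(0)}=\frac{l_3}{l_2}\sum_ib_iP_{i-1},\qquad SF(0)=-\frac{B}{2l_2^2}\,\alpha_{l,h}.$$

*Proof.* Let $p_i=1-a_i$, so that $b_i=1-1/p_i$ and $b_i^2-2b_i=p_i^{-2}-1$. At an edge, $\sum_iP_{i-1}^2(p_i^2-1)=P_k^2-1=0$. Adding this vanishing sum gives
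$$B-2A=\sum_iP_{i-1}^2\,(p_i-p_i^{-1})^2=\sum_i\omega_i(2-a_i)^2=B\Delta.$$
At $u=0$, the map $f_{a_i}$ has $f''/f'=b_il_3/l_2$ and $f'''/f'=b_il_4/l_2$. The chain rule gives the formula for $F''/F'$. The rule $S(f\circ g)=(Sf\circ g)(g')^2+Sg$ gives $SF(0)=Al_4/l_2-\frac32Bl_3^2/l_2^2$. Substituting $A=\frac B2(1-\Delta)$ finishes the proof. ∎

### 4.2 Convergence under Reparameterization

We initialize near a minimum slightly beyond the edge:
$$0<|z_0-z_*|\le\sigma,\qquad \mu_*+\delta\le\eta l_2s_0\le\mu_*+\tau.\tag{3}$$

**Theorem 4.3.** *Let $\mu_*$ be a flip edge, or any edge if $l$ is even and $z_*=0$. There exist $\sigma,\tau>0$ such that the following holds for every $\delta\in(0,\tau)$, all sufficiently small $\eta$, and every initialization satisfying (3).*

1. *If $\alpha_{l,h}>0$, then $|z_t-z_*|\le\sigma$ whenever $2k$ divides $t$, and GD converges with final sharpness*
$$\lambda=\frac{\mu_*}{\eta}-\frac{6\,\langle(a-1)^2\rangle\,l_2^4}{\mu_*\,\alpha_{l,h}}\,\eta+O(\eta^2).$$
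2. *If $\alpha_{l,h}<0$, then $|z_t-z_*|>\sigma$ for some $t$ divisible by $2k$.*

For $h=(1)$ we have $\mu_*=a_1=2$ and $\Delta=0$, which recovers the formula of Gan (2026a). At a transcritical edge, the gap below the threshold can disappear.

**Theorem 4.4.** *Let $\mu_*$ be a transcritical edge with $\chi:=l_3\sum_ib_iP_{i-1}\ne0$. With the quantifiers of Theorem 4.3:*

1. *If $\chi(z_0-z_*)<0$, then GD converges with final sharpness exactly $\mu_*/\eta$.*
2. *If $\chi(z_0-z_*)>0$, then $|z_t-z_*|>\sigma$ for some $t$ divisible by $k$.*

For example, any schedule $(h_1,h_2)$ has a transcritical edge at $1/h_1+1/h_2$. With $\varrho=h_1/h_2$, one finds $\chi=l_3(1+\varrho)(\varrho^{-1}-\varrho)$. So the theorem applies to any alternation of two distinct learning rates when $l_3\neq0$.

### 4.3 Dependence on the Schedule

**Theorem 4.5.**

1. *We have $\alpha_{l,h}>0$ at every flip edge of every schedule if and only if $\alpha_l>0$ and $l_4\ge0$.*
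2. *If $h_{\max}\le2h_{\min}$, then $\alpha_l>0$ implies $\alpha_{l,h}>0$ at every edge. For every $R>2$, there is a schedule with $h_{\max}<Rh_{\min}$ whose first edge is a flip edge with $\alpha_{l,h}<0$ for every loss with $l_3=0$ and $l_4<0$.*
3. *If $l_4<0$ or $\alpha_l<0$, there are two orderings of one list of steps whose common first edge is a flip edge, with $\alpha_{l,h}>0$ for one and $\alpha_{l,h}<0$ for the other.*

### 4.4 Outline of Convergence Proof

Let $e$ be the distance in $m$ from the iterate to the bifurcation diagram. Over two periods, it obeys an exact recursion
$$e^+=(1-\Gamma u^2)\,e-\Gamma u^2\,\varepsilon\Phi,$$
where $\Gamma$ has the sign of $\alpha_{l,h}$. When $\Gamma>0$, the limit of $e$ is a weighted average of the values of $-\varepsilon\Phi$, concentrated on the end of training. This limit is the gap below the edge. Appendix A contains the proofs of Theorems 4.3–4.5.

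## 5 Training Dynamics

The preceding theorems are local. We now follow whole trajectories and show that reordering can change the leading term of the final sharpness.

**Assumption 5.1.** The loss $l$ is smooth and even, $l''(0)=1$, and $G=l'$ is strictly concave on $(0,\infty)$ with limit 1.

Examples are $\log\cosh z$ and $\sqrt{1+z^2}$. Put $\bar\mu=6G^{-1}(1/3)>2$. For $\log\cosh$, we have $\bar\mu=3\log2\approx2.08$.

### 5.1 Two Orderings of the Same Steps

Take $4n$ steps of size 1 and four steps of size $3n$. We compare two orders.

- **Grouped:** all the unit steps, followed by all the long steps.
- **Spread:** four copies of the block consisting of $n$ unit steps and one long step.

Both have $P(\mu)=[(1-\mu)^n(1-3n\mu)]^4$. For $0<\mu\le1$ we have $|P|<1$, because $|1-3\theta|e^{-\theta}<1$ for all $\theta>0$. For $\mu\ge1$, the function $P$ is increasing. So the linearly stable values of $\eta\lambda$ form one interval $(0,\mu_n)$. Evaluating $P$ shows that $2-9\log n/n<\mu_n<2$ for large $n$. In particular, the long steps barely move the edge.

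**Theorem 5.2.** *Let $l$ satisfy Assumption 5.1. There is a constant $C_l$ with the following property. Let $\mathcal K$ be a compact subset of $\{0<|z|\le\frac23\}\times(\bar\mu,\infty)$. For all large $n$, there is $\eta_0>0$ such that, whenever $\eta\le\eta_0$ and $(z_0,\eta s_0)\in\mathcal K$, GD converges under every ordering of the steps, with $\eta\lambda\ge1/(2n)$. Moreover,*
$$\eta\lambda\ \ge\ 2-\frac{10\log n}{n}\quad\text{in the grouped order},\qquad \eta\lambda\ \le\ \frac{C_l}{n}\quad\text{in the spread order}.$$

Unless an iterate lands exactly on a minimum, convergence forces $\eta\lambda\le\mu_n$. Apart from that exception, the ratio between these two orders is the largest that reordering these steps can produce, up to a constant factor.

### 5.2 Summary

In the grouped order, four consecutive long steps displace $z$ hardly more than one does, because the gradient is bounded and each overshoot reverses its sign. The unit steps then have time to return. In the spread order they do not, and training has three phases.

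- *Phase I.* The first unit steps build an oscillation of constant size. The next long step throws $z$ to a distance of order $n$.
- *Phase II.* The iterates approach a large cycle. They follow it as the sharpness decreases through almost the whole linearly stable interval.
- *Phase III.* The iterates converge only after $\eta\lambda$ has fallen to order $1/n$.

The proof is in Appendix B.

## 6 Discussion

### 6.1 Binary Cross Entropy

For a soft label $q\in(0,1)$, put $v=q(1-q)$. Then $l_2=v$, $l_3=v(1-2q)$ and $l_4=v(1-6v)$, so
$$\alpha_{l,h}=v^2\big[2(1-3v)+\Delta(1-6v)\big].$$
Every label is product-stable under a constant schedule. A label is stable at all flip edges of all schedules exactly when $\min(q,1-q)\le(3-\sqrt3)/6\approx0.21$. The loss for $q=\frac12$ is a rescaled $\log\cosh$, so Theorem 5.2 applies to it after rescaling.

### 6.2 Multilayer Squared Loss

For $l(z)=(z^d-1)^2$ with $d\ge2$ and $z_*=1$, we have
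$$l_2=2d^2,\qquad l_3=6d^2(d-1),\qquad l_4=2d^2(d-1)(7d-11).$$
Thus $l_4>0$ and $\alpha_l=16d^4(d-1)(5d-4)>0$. No schedule destabilizes a flip edge of these losses.

### 6.3 Subquadratic and Superquadratic Losses

The schedule $(1,6)$ has first edge $\mu_*=\frac12$, which is a flip edge. Here $(a_1,a_2)=(\frac12,3)$ and $(\omega_1,\omega_2)=(1,\frac9{16})$, so $\Delta=\frac95$ and
$$\alpha_{l,h}=3l_3^2+\tfrac45\,l_2l_4.$$
The role of the fourth derivative is reversed. The standard subquadratic examples $\log\cosh z$ and $\sqrt{1+z^2}$ become unstable. Every loss with $\alpha_l<0$ has $l_4>0$ and becomes stable. For instance, $l(z)=z^2/2+z^4/4$ now converges, with $\lambda=\frac1{2\eta}-4\eta+O(\eta^2)$.

## 7 Conclusion

Stability on the edge depends jointly on the loss and on the sequence of learning rates. At a flip edge, the schedule enters the criterion through one nonnegative number, and product-stability is the extreme case in which that number vanishes. Farther from the edge, the order of the steps can change the final sharpness by a factor proportional to the period.

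All our results take $\eta$ small for a fixed schedule. The local theorems omit degenerate edges, and their instability statements do not say where an escaping trajectory ends. The global theorem uses the symmetry of the loss. Extensions to asymmetric losses and to several data points remain open.

## A Proofs

### A.1 Preliminaries

Positive constants $c,C$ may depend on $l,h,\sigma,\tau,\delta$, but not on $\eta$ or on the initialization.

Consider the map over $r$ periods, with $r=2$ for Theorem 4.3 and $r=1$ for Theorem 4.4. By (1) and (2), near $(u,m,\varepsilon)=(0,\mu_*,0)$ it has the form
$$u^+=u\,\Psi(u,m,\varepsilon),\qquad m^+=m-\varepsilon u^2\,W(u,m,\varepsilon),$$
with $\Psi$ and $W$ smooth. Also $\Psi(0,m,\varepsilon)=P(m)^r$. A star denotes the value at $(0,\mu_*,0)$. Since $a_i^2=b_i^2(a_i-1)^2$,
$$W_*=r\mu_*\sum_ih_i^2P_{i-1}^2=\frac{rB\,\langle(a-1)^2\rangle}{\mu_*}>0.$$

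We have $\Psi_*=1$ and $(\partial_m\Psi)_*>0$. The implicit function theorem therefore gives smooth functions $\hat Z$ and $\Theta>0$ with
$$\Psi=1+\Theta e,\qquad e=m-\hat Z(u,\varepsilon),\qquad \hat Z(0,\varepsilon)=\mu_*.$$
The graph of $\hat Z$ is the bifurcation diagram.

We work in a neighborhood where $\Theta$ and $W$ lie between positive constants and $0<\Psi<2$. The index $j$ counts applications of the map. In this neighborhood, $u_j$ never vanishes or changes sign, and $m_j$ decreases. For small $\eta$, condition (3) gives $\mu_*+\delta/2\le m_0\le\mu_*+2\tau$. We use three observations. In each, $u$ has the sign of $u_0$.

**(i) Confined orbits converge.** If the orbit stays in the neighborhood, then $m_j$ has a limit $m_\infty$. Hence $\sum u_j^2<\infty$ and $u_j\to0$, so Lemma 3.1 applies. Moreover $m_\infty\le\mu_*$, since otherwise $\Psi>1$ eventually.

**(ii) Bounding the amplitude.** Suppose that $\hat Z>\mu_*+2\tau$ for $\sigma/2\le|u|\le\sigma$. Then $\Psi<1$ in this range. As $\Psi<2$ throughout, the bound $|u_j|\le\sigma$ is preserved.

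**(iii) Escape.** Suppose that $\hat Z\le\mu_*$ for $|u|\le\sigma$. While $|u_j|\le\sigma$ and $m_j\ge\mu_*+\delta/4$, we have $|u_{j+1}|\ge(1+c)|u_j|$. Over this time $\sum u_j^2\le C$, so $m$ drops by only $O(\varepsilon)$. For small $\varepsilon$, the first condition to fail is therefore $|u_j|\le\sigma$.

### A.2 Proof of Theorem 4.3

**The diagram.** One period maps $(u,m)$ to
$$\big(P(m)u+c_2(m,\varepsilon)u^2+O(u^3),\ \ m+O(u^2)\big).$$
The coefficient of $u^2$ in the $u$-component after two periods is $c_2P(1+P)$. It vanishes at a flip edge. If $l$ is even and $z_*=0$, then $c_2=0$ by symmetry. In both cases $\partial_u\hat Z(0,\varepsilon)=0$ for all small $\varepsilon$.

The Schwarzian of $F\circ F$ at 0 is $2SF(0)$, so $\Psi(u,\mu_*,0)=1+\frac13SF(0)u^2+O(u^3)$. By Lemma 4.2,
$$\hat Z=\mu_*+(\kappa+O(\varepsilon))u^2+O(u^3),\qquad \Theta_*\kappa=\frac{B\alpha_{l,h}}{6l_2^2}.$$
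If $\alpha_{l,h}<0$, observation (iii) proves part 2. Assume from now on that $\alpha_{l,h}>0$.

**An exact recursion.** Write $\partial_u\hat Z(u,\varepsilon)=u\,Q(u,\varepsilon)$, with $Q$ smooth and $Q(0,0)=2\kappa$. Then
$$\hat Z(u^+,\varepsilon)-\hat Z(u,\varepsilon)=\Gamma u^2e,\qquad \Gamma=\Theta\int_0^1(1+t\Theta e)\,Q\big(u(1+t\Theta e),\varepsilon\big)\,dt.$$
The function $\Gamma$ is smooth, and $\Gamma_*=2\Theta_*\kappa>0$. With $\Phi=W/\Gamma$, we obtain
$$e^+=(1-\Gamma u^2)\,e-\Gamma u^2\,\varepsilon\Phi,\qquad \Phi_*=\frac{6l_2^2\,\langle(a-1)^2\rangle}{\mu_*\alpha_{l,h}}.\tag{4}$$

**Confinement.** Shrink the neighborhood so that $\Gamma\ge c$, $\Gamma u^2\le1$ and $\kappa u^2/2\le\hat Z-\mu_*\le2\kappa u^2$. Take $\sigma$ small and $\tau=\kappa\sigma^2/20$. Then (ii) applies.

Initially $e_0\ge-2\kappa\sigma^2$. By (4), $e^+$ is a convex combination of $e$ and $-\varepsilon\Phi$, so this bound persists for small $\varepsilon$. Consequently $m_j\ge\mu_*+e_j\ge\mu_*-2\kappa\sigma^2$. The orbit is confined, and it converges by (i). Note that $e_\infty=m_\infty-\mu_*$.

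**The gap.** Let $S_j=\sum_{i\ge j}u_i^2$. Then $c\varepsilon S_j\le m_j-m_\infty\le C\varepsilon S_j$. Since $m_0-m_\infty\ge\delta/2$, we have $S_0\ge c/\varepsilon$. Iterating (4) gives
$$|e_j|\le C\varepsilon+C\exp\big(-c(S_0-S_j)\big).$$

Suppose that $S_j\le S_0/2$. Then $|e_j|\le C\varepsilon$, and in particular $|e_\infty|\le C\varepsilon$. It follows that $|m_j-\mu_*|\le C\varepsilon(1+S_j)$ and
$$\tfrac\kappa2u_j^2\le m_j-\mu_*-e_j\le C\varepsilon(1+S_j).$$
Since $\Phi$ is smooth, its value $\Phi_j$ at step $j$ satisfies
$$|\Phi_j-\Phi_*|\le C\sqrt\varepsilon\,(1+S_j).$$
This bound also holds when $S_j>S_0/2$, because then $\sqrt\varepsilon S_j\ge c/\sqrt\varepsilon$.

Now iterate (4) for the quantity $e+\varepsilon\Phi_*$. Using $S_{j+1}\ge S_j-\sigma^2$, we get
$$|e_\infty+\varepsilon\Phi_*|\le C\exp(-cS_0)+C\varepsilon^{3/2}\sum_ju_j^2\,(1+S_j)\exp(-cS_j).$$
As $u_j^2=S_j-S_{j+1}$, the sum is at most $C\int_0^\infty\exp(-cS/2)\,dS$. Therefore $m_\infty=\mu_*-\varepsilon\Phi_*+O(\varepsilon^{3/2})$. Dividing by $\eta$ proves part 1. ∎

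### A.3 Proof of Theorem 4.4

By Lemma 4.2, $\partial_u\hat Z(0,0)=-\chi/(2l_2\Theta_*)$. If $\chi u_0>0$, observation (iii) proves part 2.

Otherwise, after replacing $u$ by $-u$ if necessary, we have $u_0>0$ and $\kappa:=\partial_u\hat Z(0,0)>0$. Choose $\sigma$ so small that $\hat Z-\mu_*\ge\frac34\kappa u$ on $[0,\sigma]$ for small $\varepsilon$. Take $\tau=\kappa\sigma/8$, so that (ii) applies.

Let $\rho=\min\{\kappa/2,\ \delta/(2\sigma)\}$ and $w=m-\mu_*-\rho u$. Then $w_0\ge0$ and $e\le w-\kappa u/4$. Hence
$$w^+=w-\varepsilon u^2W-\rho u\Theta e\ \ge\ (1-\rho u\Theta)\,w+u^2\big(\rho\Theta\kappa/4-\varepsilon W\big).$$
For small $\sigma$ and $\varepsilon$, this preserves $w\ge0$. So $m_j\ge\mu_*$ for all $j$, and the orbit is confined. By (i), it converges with $m_\infty\le\mu_*$. Therefore $m_\infty=\mu_*$. ∎

### A.4 Proof of Theorem 4.5

Definition 4.1 can be rewritten as
$$\alpha_{l,h}=\alpha_l+\Delta\,l_2l_4=(1-\Delta)\alpha_l+3\Delta\,l_3^2.\tag{5}$$

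**Part 3.** Let $N\ge4$ be even, and put $\xi=1-N^{-1/N}\le(\log N)/N<\frac12$. Take $N$ middle steps of size 2, one long step of size $N+1$, and $N$ short steps of size $\xi$. Then $P(1)=-1$.

For $0<\mu\le\frac12$, we have $|P(\mu)|\le e^{-2N\mu}e^{(N+1)\mu}<1$. For $\frac12<\mu\le1$, we have $(\log|P|)'\ge2N-N\xi/(1-\xi)>0$. So $\mu_*=1$ is the first edge, and it is a flip edge.

In both orders below, the short steps come last. Their total weight is
$$\frac{\xi^2}{(1-\xi)^2}\sum_{j<N}N^2(1-\xi)^{2j}=O(N^2\xi)=O(N\log N).$$
In both orders, the long step has weight $(1+1/N)^2$ and $(a-2)^2=(N-1)^2$.

- In the order (middle, long, short), the middle steps have total weight $4N$. Hence $B=O(N\log N)$ and $B\Delta\ge(N-1)^2$, so $\Delta\to\infty$ as $N\to\infty$.
- In the order (long, middle, short), the middle steps have total weight $4N^3$ and contribute nothing to $B\Delta$. Hence $B\Delta=O(N^2)$, so $\Delta\to0$.

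For large $N$, equation (5) shows that $\alpha_{l,h}$ has the sign of $l_4$ in the first order and the sign of $\alpha_l$ in the second. If $l_4<0$ then $\alpha_l>0$, and if $\alpha_l<0$ then $l_4>0$. So the two signs are opposite.

**Part 1.** Sufficiency follows from (5) and $\Delta\ge0$. The constant schedule shows that $\alpha_l>0$ is necessary. Part 3 shows that $l_4\ge0$ is necessary.

**Part 2.** At an edge, some $a_i\ge2$. If $h_{\max}\le2h_{\min}$, then every $a_i\ge1$, and hence every $a_i>1$. So all $b_i>0$ and $A>0$. Lemma 4.2 gives $0\le\Delta<1$, and the claim follows from (5).

For optimality, let $N\ge5$ be odd and $\varrho=N^{1/N}$. Take $N$ steps of size $1+\varrho$, followed by one step of size $1-1/N$. The ratio of these sizes tends to 2, and $P(1)=-1$.

For $0<\mu\le2/(1+\varrho)$, every factor of $P$ has modulus at most 1, and the last has modulus less than 1. Between $2/(1+\varrho)$ and 1,
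$$(\log|P|)'\ge N(1+1/\varrho)-(N-1)>0.$$
So $\mu_*=1$ is the first edge. Using $\varrho-1\ge(\log N)/N$, we find
$$A=\frac{N^2-1}{\varrho(\varrho-1)}-N^2(N-1)<N^2\Big(\frac N{\log N}-(N-1)\Big)<0.$$
Thus $\Delta>1$, and $\alpha_{l,h}<0$ whenever $l_3=0$ and $l_4<0$. ∎

## B Analysis of Training Dynamics

We prove Theorem 5.2. Here $z_*=0$, $u=z$ and $\varepsilon=\eta^2$. Assumption 5.1 implies that $0<G'\le1$ and that $G(u)/u$ is strictly decreasing on $(0,\infty)$. Also $uG'(u)\le2(G(u)-G(u/2))\to0$ as $u\to\infty$. Constants in $O(\varepsilon)$ may depend on $l$, $n$ and $\mathcal K$.

### B.1 Boundedness and Convergence

Assume that $4\eta h_{\max}\le1$. By (2), $m^+=m(1-\varepsilon h_t^2G(u)^2)$, so $m$ is nonincreasing. We have $2\eta|u|\le\eta s\le m+2\eta|u|$. For $u>0$, equation (1) therefore gives $u-h_t\eta s<u^+<u$. By symmetry,
$$|u^+|\le\max\{|u|,\ h_{\max}m_0+|u|/2\}.$$
Hence $|u_t|\le R$ for all $t$, where $R$ depends only on $n$ and $\mathcal K$. If $\inf m_t>0$, then $\sum_tG(u_t)^2<\infty$, and GD converges by Lemma 3.1.

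**Lemma B.1.** *Fix $\mu\in(0,2)$. Suppose that $|P(\mu)|<1$ and that every orbit of $F_\mu$ tends to 0. Then $m_t\ge\mu-O(\varepsilon)$ for all $t$.*

*Proof.* The map $F_\mu$ is a contraction near 0. By compactness, some iterate of $F_\mu$ maps all of $[-R,R]$ into that neighborhood, and this iterate is Lipschitz. So there is $N$ with $|F_\mu^N(u)|\le|u|/4$ on $[-R,R]$.

The ratio $u^+/u$ over $N$ periods of GD extends continuously to $u=0$ and is jointly continuous in $(u,m,\varepsilon)$. Its modulus is therefore at most $\frac12$ when $|u|\le R$, $m$ lies in a fixed neighborhood of $\mu$, and $\varepsilon$ is small.

Initially $m_0>\mu$, and $m$ moves by $O(\varepsilon)$ per period. If it ever falls below $\mu$, then it is within $O(\varepsilon)$ of $\mu$ at the start of some period. From then on, $|u|$ halves every $N$ periods, and the total further decrease of $m$ is $O(\varepsilon)$. ∎

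Take $\mu=0.6/n$. Every step has $h_t\mu\le1.8$, so $|f_{h_t\mu}(u)|<|u|$ for $u\ne0$, and $|P(\mu)|<1$. Lemma B.1 shows that, for small $\eta$, every ordering converges with $\eta\lambda\ge1/(2n)$.

### B.2 The Grouped Order

Take $\mu=2-9\log n/n$. Fix $U\ge2$ with $G(U)\ge0.9$. For large $n$, the frozen steps have the following properties.

- If $|u|>U$, a unit step decreases $|u|$ by at least $0.9\mu$.
- If $|u|\le U$, a unit step multiplies $u$ by a number in $[1-\mu,\ 1-\mu G(U)/U]$. This number has modulus at most $\mu-1$.
- A long step satisfies $|u^+|\le\max\{|u|,3n\mu\}$ and $|u^+|\le6n|u|$.

It follows that every orbit of $F_\mu$ enters $|u|\le3n\mu$. From there, at most $10n/3$ unit steps reach $|u|\le U$. The remaining unit steps contract by a factor of at most $(\mu-1)^{2n/3}\le n^{-6}$. Thus
$$|F_\mu(u)|\le(6n)^4n^{-6}|u|\le|u|/2\qquad\text{for }|u|\le3n\mu.$$
Lemma B.1 gives $\eta\lambda\ge2-10\log n/n$ for small $\eta$.

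### B.3 The Spread Order

Write $\theta=n\mu$. Up to sign, one long step followed by $n$ unit steps acts on the frozen system by
$$\varphi_\mu(v)=f_\mu^{\,n}\big(3\theta G(v)-v\big).$$
For $0<c\le\frac12$, let $I_c=[c\theta,(2-c)\theta]$.

**Lemma B.2.** *There is $\theta_c$, depending only on $c$ and $l$, such that the following holds whenever $\theta\ge\theta_c$. The map $\varphi_\mu$ satisfies $|\varphi_\mu'|<1$ on $I_c$. It has a unique fixed point $v_*(\mu)$ in $I_c$, and this point attracts all of $I_{2c}$.*

*Proof.* Put $\zeta=1-G(c\theta/2)$. Choose $\theta_c$ so that $3\zeta\le c/8$ and $3\theta G'(c\theta/2)<1$ for $\theta\ge\theta_c$.

For $v\in I_c$, let $y_0=3\theta G(v)-v$ and $y_{j+1}=f_\mu(y_j)$. Each unit step subtracts at most $\mu$. So for $j\le n$,
$$y_j\ge2\theta-v-3\zeta\theta\ge c\theta/2.$$
Each unit step therefore subtracts at least $\mu(1-\zeta)$, and
$$|\varphi_\mu(v)-(2\theta-v)|\le c\theta/8.$$
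Every factor in
$$\varphi_\mu'(v)=\big(3\theta G'(v)-1\big)\prod_{j<n}\big(1-\mu G'(y_j)\big)$$
has modulus less than 1. The intermediate value theorem gives a fixed point with $|v_*-\theta|\le c\theta/16$, and the derivative bound makes it unique. The interval of radius $(1-3c/2)\theta$ around $v_*$ contains $I_{2c}$ and lies in $I_c$. On that interval, $\varphi_\mu$ is a contraction. ∎

Set $C_l=\theta_{1/2}$. By uniqueness, the fixed points for different $c$ agree whenever both are defined. They form a smooth curve for $\mu\ge C_l/n$.

**Phase I.** For $\mu>\bar\mu$, let $u_\mu>0$ solve $2u=\mu G(u)$. The definition of $\bar\mu$ gives $G(u_\mu)>\frac13$, and hence $2u_\mu>\frac23$.

Up to sign, a unit step is $T(u)=\mu G(u)-u$. For $0<u<u_\mu$, we have $u<T(u)<2u_\mu-u$. For $u>u_\mu$, both inequalities are reversed. So $T$ strictly decreases the distance to $u_\mu$ on $(0,2u_\mu)\setminus\{u_\mu\}$, and its iterates converge to $u_\mu$. By Dini's theorem, the convergence is uniform on $\mathcal K$.

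After the first $n$ frozen unit steps, we thus have $|u|=u_\mu+o(1)$ as $n\to\infty$. The long step gives $|u|=(3G(u_\mu)+o(1))\theta$. During the next $n$ steps, $|u|$ stays above $(3G(u_\mu)-1-o(1))\theta$, which tends to infinity. Each of these steps therefore subtracts $(1-o(1))\mu$, and we arrive at
$$|u|=\big(3G(u_\mu)-1+o(1)\big)\,\theta.$$
On $\mathcal K$, the number $3G(u_\mu)-1$ stays in a compact subset of $(0,2)$. Hence $|u|\in I_{2c}$ for some $c$ depending only on $\mathcal K$ and $l$. For large $n$, Lemma B.2 shows that the frozen orbit converges to $v_*(\mu)$, uniformly on $\mathcal K$.

**Phase II.** Fix such an $n$, and let $\mu_{\max}$ be the largest second coordinate in $\mathcal K$. By compactness, $|\varphi_\mu'|\le\gamma<1$ in a fixed neighborhood of the curve $v_*(\mu)$ for $C_l/n\le\mu\le\mu_{\max}$.

Over any fixed number of steps, GD differs from the frozen dynamics by $O(\varepsilon)$. By Phase I, it enters the inner half of this neighborhood when $\eta$ is small.

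Let $d_j$ be the distance between $|u|$ and $v_*(m)$ just before the $j$-th long step. While $m\ge C_l/n$, we have
$$d_{j+1}\le\gamma d_j+O(\varepsilon),$$
because $m$ changes by $O(\varepsilon)$ between long steps and $v_*$ is Lipschitz. So GD remains in the neighborhood. There $|u|$ is bounded away from zero before each long step, and each such step lowers $m$ by at least a fixed positive multiple of $\varepsilon$. Hence $m$ eventually falls below $C_l/n$.

**Phase III.** By Section B.1, GD converges and $m$ never increases. Therefore $1/(2n)\le\eta\lambda\le C_l/n$. This completes the proof of Theorem 5.2. ∎
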